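\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\def\R{\mathbb{R}}
\def\Sph{\mathbb{S}^{d-1}}
\def\X{\mathcal{X}}
\def\Y{\mathcal{Y}}
\def\F{\mathcal{F}}
\def\M{\mathcal{M}}
\def\dd{\,\mathrm{d}}
\def\eps{\varepsilon}
\def\Sc{\mathrm{Sc}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\KL}[2]{\mathrm{D}_{\mathrm{KL}}(#1\,|\,#2)}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\title{Rank-One Collapse and a Sharp Noise Threshold for\\ Cost-Regularized Unbalanced Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cost-regularized unbalanced optimal transport (CR-UOT) matches two measures by learning a cost $-\ip{Mx}{y}$ with $\|M\|_F\le r$ while relaxing the marginals. It was proposed for datasets whose cell types appear in different proportions. We show that, with Kullback--Leibler penalties, learning the cost limits what the relaxation can achieve. For arbitrary data on the unit sphere of $\R^d$ and at every local minimizer, the singular values of $M$ after the first sum to at most $\frac12(d-1)(d+2)(2\lambda+\eps)$, where $\lambda$ and $\eps$ are the marginal and entropic penalties. The constant is optimal and does not involve $r$. We deduce a sharp threshold in a planted model with $k$ types and noise $\eta$. If $\eta\gg k^{-2}$, no local minimizer, for any hyperparameters, overcomes the accuracy bound that unequal proportions impose on balanced couplings. If $\eta\ll k^{-2}$, some local minimizer matches almost all types. The exponent is the same in every dimension $d\ge2$. With an operator-norm ball in place of the Frobenius ball, all types are matched as soon as $\eta\ll k^{-2/(d-1)}$.
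\end{abstract}

\section{Introduction}

Optimal transport (OT) is widely used to align unpaired datasets, for example two measurement modalities of a population of cells \cite{scot}. Two difficulties arise in this application, and each has a standard remedy.

First, the same cell type may have \emph{different masses} in the two datasets. Any coupling with the prescribed marginals must then mix types. Unbalanced OT (UOT) replaces the marginal constraints by penalties of strength $\lambda$ \cite{lms,cpsv}. Taking $\lambda$ small compared with the cost of confusing two types lets the plan reweight the types instead of mixing them.

Second, there may be \emph{no given cost} between the two spaces. Cost-regularized OT learns a cost $-\ip{Mx}{y}$ together with the plan \cite{ajj,scp}. When $M$ ranges over a Frobenius ball, this is the inner-product Gromov--Wasserstein (GW) problem \cite{vayer,dlv}.

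Pardini and Papagiannouli \cite{pp} combine the two remedies in CR-UOT. They prove that minimizers exist, approximate Monge maps by entropic maps when the learned $M$ is surjective, and show that the limit points of block coordinate descent are stationary. Their experiments use Kullback--Leibler (KL) penalties and indicate that lowering $\lambda$ compensates for unequal cell-type proportions. It is natural to ask whether this can be made into a recovery guarantee.

Existing results do not answer this question. The limits that marginals place on label transfer are studied in \cite{capacity}, and experiments in \cite{lkl} show that UOT compensates only partly for unequal sampling densities. For relaxed GW problems there are robustness guarantees \cite{gng} and dual solvers \cite{hgfv}. Recovery thresholds are known for planted matchings with \emph{equal} weights \cite{knw,wwxy,egmm}. In particular, Wang, Wu, Xu and Yolou \cite{wwxy} prove that Procrustes matching is optimal in low dimension, and suggest that its Frobenius counterpart may not be. We know of no earlier lower bound for the unbalanced problem with a learned cost.

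In this work we find the noise level up to which CR-UOT with KL penalties can correct unequal proportions. \emph{When $\lambda$ decreases, the learned cost shrinks with it in all directions but one.} Nearby types can therefore be kept apart only through a single linear feature, whatever the dimension. All proofs are in the Appendix.

\paragraph{Contributions.}
\begin{itemize}[leftmargin=*]
\item \textbf{Collapse:} At every local minimizer, $M$ is within $O(\lambda+\eps)$ of a rank-one matrix (Theorem~\ref{thm:collapse}). The constant is explicit, and it is optimal in equal dimensions (Proposition~\ref{prop:sharp}).
\item \textbf{Algorithm:} From almost every initialization, block coordinate descent converges and its limit obeys the same bound (Theorem~\ref{thm:bcd}).
\item \textbf{Lower bound:} With $k$ types, unequal proportions can be corrected at noise $\eta\ll k^{-2}$ and cannot be at noise $\eta\gg k^{-2}$, even if an oracle chooses the hyperparameters and the local minimizer (Theorem~\ref{thm:threshold}). In dimension $d\ge3$, another regularizer in the same framework tolerates polynomially more noise (Proposition~\ref{prop:op}).
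\end{itemize}

\section{Background}

\paragraph{Notations.}
Let $p\ge q\ge2$, and let $\alpha,\beta$ be probability measures on compact sets $\X\subset\R^p$ and $\Y\subset\R^q$. A plan is a finite nonnegative measure $\pi\in\M^+(\X\times\Y)$. Its mass is $m(\pi)$, its marginals are $\pi_1,\pi_2$, and $C(\pi)=\int yx^\top\dd\pi$. Let $\F_r=\{M\in\R^{q\times p}:\|M\|_F\le r\}$. If $M$ has singular values $\sigma_1\ge\dots\ge\sigma_q$, we put
\[
\Delta(M)\triangleq\sigma_2+\dots+\sigma_q .
\]
This is the nuclear-norm distance from $M$ to the matrices of rank at most one.

\paragraph{Cost-regularized UOT.}
Let $\varphi(t)=t\log t-t+1$. Set $\KL{\mu}{\nu}=\int\varphi(\mathrm{d}\mu/\mathrm{d}\nu)\dd\nu$ if $\mu\ll\nu$, and $+\infty$ otherwise. We study Problem~3.10 of \cite{pp} with the penalties used in the experiments of that paper.

\begin{problem}[CR-UOT]\label{pb}
Given $r,\lambda>0$ and $\eps\ge0$, minimize over $(M,\pi)\in\F_r\times\M^+(\X\times\Y)$
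\[
J(M,\pi)\triangleq-\int\ip{Mx}{y}\dd\pi+\lambda\KL{\pi_1}{\alpha}+\lambda\KL{\pi_2}{\beta}+\eps\KL{\pi}{\alpha\otimes\beta}.
\]
The last term is omitted when $\eps=0$. We write $\tau\triangleq2\lambda+\eps$.
\end{problem}

A \emph{local minimizer} is a pair with finite objective that minimizes $J$ in a neighbourhood for the Frobenius and total variation norms.

\section{Collapse of the Learned Cost}\label{sec:collapse}

\subsection{Stable pairs}

Our bounds use only the following first- and second-order conditions.

\begin{defn}[Stable pair]
A pair $(M,\pi)$ is \emph{stable} if $\pi$ minimizes $J(M,\cdot)$, $C(\pi)\ne0$, $M=rC(\pi)/\|C(\pi)\|_F$, and
\begin{equation}\label{eq:stable}
\frac{r}{\|C(\pi)\|_F}\int\ip{Hx}{y}^2\dd\pi\le\tau\|H\|_F^2\qquad\text{whenever }\ip{H}{M}_F=0 .
\end{equation}
\end{defn}

\begin{lemma}\label{lem:stable}
Every local minimizer with $C(\pi)\neq0$ is stable. If $0\notin\X$ and $0\notin\Y$, every local minimizer has $C(\pi)\ne0$.
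\end{lemma}

\subsection{The collapse inequality}

\begin{theorem}[Collapse]\label{thm:collapse}
Let $K_{p,q}=\frac12q(p+1)-1$. If $|x||y|\ge\varrho>0$ on $\X\times\Y$, every stable pair satisfies
\begin{equation}\label{eq:collapse}
\Delta(M)\le K_{p,q}\,\frac{2\lambda+\eps}{\varrho}.
\end{equation}
With no assumption on the norms, every stable pair satisfies $\Delta(M)\,\Delta\big(C(\pi)/m(\pi)\big)\le K_{p,q}(2\lambda+\eps)$.
\end{theorem}

The bound \eqref{eq:collapse} does not depend on $r$, on the number of points or on their weights. For $p=q=d$ the constant is $K_{d,d}=\frac12(d-1)(d+2)$, and it cannot be lowered.

\begin{prop}[Optimality]\label{prop:sharp}
Let $p=q=d$ and $\eps=0$. Let $\alpha=\beta$ be a finitely supported measure on $\Sph$ with the same moments up to order four as the uniform measure. If $\sigma=r/\sqrt d<\frac12(d+2)\tau$, there is a local minimizer with $M=\sigma I$. Hence $\Delta(M)/\tau$ takes every value in $(0,K_{d,d})$ as $r$ varies.
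\end{prop}

\begin{remark}
Theorems~4.2 and~4.4 of \cite{pp} describe and approximate the Monge map when $M$ is surjective. This hypothesis cannot hold quantitatively in the strongly unbalanced regime. Since $\sigma_1\ge r/\sqrt q$, inequality \eqref{eq:collapse} gives
\[
\frac{\sigma_1}{\sigma_q}\ge\frac{(q-1)\varrho}{\sqrt q\,K_{p,q}}\cdot\frac{r}{2\lambda+\eps},
\]
even when $\beta$ is an exact isometric copy of $\alpha$.
\end{remark}

\begin{remark}
The instability of $M=\sigma I$ for large $\sigma/\tau$ is the same as that of the isotropic state in the Maier--Saupe model of liquid crystals \cite{ms}. Second variations in the learned matrix are used for balanced entropic GW in \cite{rgk}. The new step in Theorem~\ref{thm:collapse} is a weighting of the test directions $H$, adapted to the spectrum of $M$, which gives the optimal constant for all data and all plans.
\end{remark}

\section{Block coordinate descent algorithm}\label{sec:bcd}

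The algorithm of \cite{pp} is
\begin{equation}\label{eq:bcd}
\pi^{n+1}=\operatorname*{arg\,min}_{\pi}J(M_n,\pi),\qquad M_{n+1}=r\,\frac{C(\pi^{n+1})}{\|C(\pi^{n+1})\|_F}.
\end{equation}
Its limit points are stationary \cite[Theorem~5.2]{pp}. A stationary point need not satisfy \eqref{eq:stable}, so one might hope that the algorithm avoids the collapse. This happens only for a null set of initializations.

\begin{theorem}\label{thm:bcd}
Let $\eps>0$, and let $\alpha,\beta$ have finite supports that span $\R^p$ and $\R^q$. For almost every $M_0$ on the sphere $\partial\F_r$, the sequence \eqref{eq:bcd} is well defined and converges to a stable pair.
\end{theorem}

The proof adapts the convergence argument of \cite{ama} and the saddle-avoidance argument of \cite{lee}.

\section{Applications to matching with unequal proportions}\label{sec:planted}

\subsection{A planted model}

Each cell type is one atom in each modality. The modalities differ by an unknown isometry, a small perturbation, and the abundances of the types.

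\begin{defn}[Planted model]
Fix $d\ge2$, an orthogonal $d\times d$ matrix $O$, a probability density on $\Sph$ that is bounded above and away from zero, and a random pair $(A,B)$ with values in a compact subset of $(0,\infty)^2$. Given $k$ and $\eta=\eta_k\in(0,1]$, draw independently for $i=1,\dots,k$:
\begin{itemize}[leftmargin=*]
\item $x_i$ from the given density, and then $y_i$ uniformly from $\{y\in\Sph:|y-Ox_i|\le\eta\}$;
\item a copy $(A_i,B_i)$ of $(A,B)$, independent of $(x_i,y_i)$.
\end{itemize}
Set $a_i=A_i/\sum_jA_j$, $b_i=B_i/\sum_jB_j$, $\alpha=\sum_ia_i\delta_{x_i}$ and $\beta=\sum_ib_i\delta_{y_i}$.
\end{defn}

Plans are now $k\times k$ matrices. We score a plan $\gamma$ with row sums $P_i>0$ and column sums $P^j>0$ by the smaller of precision and recall, averaged over types:
\begin{equation}\label{eq:score}
\Sc(\gamma)\triangleq\frac1k\sum_{i=1}^k\frac{\gamma_{ii}}{\max(P_i,P^i)}\ \le\ \frac1k\sum_{i=1}^ke^{-|\log(P_i/P^i)|}.
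\end{equation}
The score is $1$ exactly when $\gamma$ is diagonal, whatever masses it gives to the types. Let
\[
\ell=\log(B/A),\qquad \bar s\triangleq\sup_{c\in\R}\mathbb{E}\,e^{-|\ell-c|}.
\]
By \eqref{eq:score}, couplings of $\alpha$ and $\beta$ have score at most $\bar s+o(1)$. This is the barrier that relaxing the marginals is meant to remove. We have $\bar s<1$ unless $\ell$ is constant, and $\bar s$ is arbitrarily small when $\ell$ is spread out. For instance, if a third of the types are subsampled at $30\%$ in the source and another third in the target, then $\bar s=8/15$.

\subsection{The noise threshold}

We write w.h.p.\ for ``on an event whose probability tends to $1$ as $k\to\infty$''.

\begin{theorem}[Threshold]\label{thm:threshold}
Fix $\delta>0$ in the planted model.
\begin{enumerate}
\item If $k^2\eta\to\infty$, then w.h.p.\ the following holds simultaneously for all $r,\lambda>0$ and $\eps\ge0$. For every stable pair $(M,\pi)$ and every plan $\gamma$ with the same marginals as $\pi$,
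\[
\Sc(\gamma)\le\bar s+\delta .
\]
\item If $k^2\eta\to0$, then w.h.p., for $r=1$, $\eps=0$ and all sufficiently small $\lambda$, there is a local minimizer $(M,\pi)$ with $\Sc(\pi)\ge1-\delta$.
\end{enumerate}
\end{theorem}

By Lemma~\ref{lem:stable} and Theorem~\ref{thm:bcd}, the lower bound covers all local minimizers and almost all limits of the algorithm. It also covers the second transport step of \cite[Definition~4.3]{pp}, which recouples the learned marginals.

The exponent has a short explanation. By Theorem~\ref{thm:collapse}, the logarithm of each learned reweighting is, on small patches, close to a convex function of one linear feature. Its slope is at most $T=\sigma_1(M)/(\lambda+\eps)$. Such functions have metric entropy of order $\sqrt T$, so fitting $k$ independent abundances needs $T\gtrsim k^2$. But the noise perturbs their values by about $T\eta$, which must stay bounded.

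The obstruction comes from the Frobenius ball and not from the data. The operator-norm ball, used for balanced transport in \cite{ajj}, is also a cost-parametrized regularizer in the sense of \cite{pp}. The next result is an analogue for unequal weights of the exact recovery theorem of \cite{wwxy}.

\begin{prop}\label{prop:op}
Replace $\F_r$ by $\{M:\|M\|_{\mathrm{op}}\le1\}$ in Problem~\ref{pb}, and take $\lambda=\eta^2$ and $\eps=0$. If $k^2\eta^{d-1}\to0$, then w.h.p.\ every global minimizer has $\Sc(\pi)=1$.
\end{prop}

For $d\ge3$ and $k^{-2}\ll\eta\ll k^{-2/(d-1)}$, one regularizer thus matches every type, while the other cannot pass the barrier $\bar s$.

\section{Conclusion and future work}

With KL penalties and a Frobenius ball, the learned cost has rank one up to a remainder of the order of the penalties, and recovery under unequal proportions stops at noise $k^{-2}$. The lower bound concerns plans, with many types in a fixed dimension. It does not contradict the gains in label transfer accuracy reported in \cite{pp} for a few types. We have not treated other entropy functions, marginal penalties of different strengths, or dimensions that grow with $k$. Each of these may change the threshold.

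\appendix

\section{Appendix for Section~\ref{sec:collapse}}

\subsection{Optimality conditions}

For a plan $\gamma$ of mass one and $t>0$, direct computation gives
\begin{equation}\label{eq:scale}
J(M,t\gamma)=tJ(M,\gamma)+\tau\varphi(t).
\end{equation}
Since $\varphi'(0^+)=-\infty$, a minimizer $\pi$ of $J(M,\cdot)$ is nonzero. By \eqref{eq:scale}, $\pi/m(\pi)$ attains $V(M)\triangleq\min_{m(\gamma)=1}J(M,\gamma)$. Optimizing over $t$ gives
\begin{equation}\label{eq:value}
\min J(M,\cdot)=\tau\big(1-m(\pi)\big)=\tau\big(1-e^{-V(M)/\tau}\big).
\end{equation}

For $\alpha=\sum a_i\delta_{x_i}$ and $\beta=\sum b_j\delta_{y_j}$ with finitely many positive weights, let $P_i,P^j$ be the row and column sums of $\pi$, and write
\[
c_{ij}=\ip{Mx_i}{y_j},\qquad f_i=\log(P_i/a_i),\qquad g_j=\log(P^j/b_j).
\]
Again because $\varphi'(0^+)=-\infty$, minimizers of the convex function $J(M,\cdot)$ have positive marginals, and positive entries if $\eps>0$. They are characterized by the first-order conditions
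\begin{equation}\label{eq:kkt}
\begin{aligned}
c_{ij}&=\lambda f_i+\lambda g_j+\eps\log\frac{\pi_{ij}}{a_ib_j} &&\text{if }\eps>0,\\
c_{ij}&\le\lambda f_i+\lambda g_j,\ \text{ with equality when }\pi_{ij}>0, &&\text{if }\eps=0.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:diag}
Let $\eps=0$ and let $\alpha,\beta$ have the same number of atoms. If
\[
c_{ii}+c_{jj}-2c_{ij}>\lambda\log\frac{a_ib_j}{b_ia_j}\qquad\text{for all }i\ne j,
\]
then the unique minimizer of $J(M,\cdot)$ is the diagonal plan $\pi_{ii}=\sqrt{a_ib_i}\,e^{c_{ii}/(2\lambda)}$.
\end{lemma}

\begin{proof}
This plan satisfies \eqref{eq:kkt}, with strict inequality off the diagonal. By strict convexity of $\varphi$, all minimizers have the same marginals, hence the same $f_i,g_j$. So all are diagonal, and they coincide.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:stable}}

The function $J$ is convex in each variable, so a local minimizer is a global minimizer in each variable separately. In particular, with $C=C(\pi)$, we have $M=rC/\|C\|_F$ if $C\ne0$.

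For a matrix $H$ put $h(x,y)=\ip{Hx}{y}$ and $\pi^t=(1+th/\tau)\pi$, with $|t|$ small. If $\KL{\mu}{\nu}<\infty$ and $\mathrm{d}\mu'/\mathrm{d}\mu$ is bounded, then
\[
\KL{\mu'}{\nu}=\KL{\mu}{\nu}+\int\log\frac{\mathrm{d}\mu}{\mathrm{d}\nu}\dd(\mu'-\mu)+\KL{\mu'}{\mu}.
\]
Apply this to each divergence in $J(M,\pi^t)$. By Jensen's inequality, for $i=1,2$,
\[
0\le\KL{\pi^t_i}{\pi_i}\le\KL{\pi^t}{\pi}=\frac{t^2}{2\tau^2}\int h^2\dd\pi+O(|t|^3).
\]
The terms of $J(M,\pi^t)$ that are linear in $t$ sum to zero, because $t=0$ is a minimum. Therefore
\begin{equation}\label{eq:second}
J(M,\pi^t)\le J(M,\pi)+\frac{t^2}{2\tau}\int h^2\dd\pi+O(|t|^3).
\end{equation}

Suppose $C\neq0$ and $\ip{H}{M}_F=0$. Let
\[
M^t=r\frac{M+tH}{\|M+tH\|_F}=M+tH-\frac{t^2\|H\|_F^2}{2r^2}M+O(|t|^3).
\]
Since $\ip{H}{C}_F=0$ and $\ip{M}{C}_F=r\|C\|_F$,
\[
J(M^t,\pi^t)-J(M,\pi^t)=-\frac{t^2}{\tau}\int h^2\dd\pi+\frac{t^2\|C\|_F}{2r}\|H\|_F^2+O(|t|^3).
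\]
Adding \eqref{eq:second} and using $J(M^t,\pi^t)\ge J(M,\pi)$ gives \eqref{eq:stable}.

Suppose $C=0$. Take $H\in\F_r-M$ and $M^t=M+tH$ with $t>0$ small. The same computation gives
\[
0\le J(M^t,\pi^t)-J(M,\pi)\le-\frac{t^2}{2\tau}\int h^2\dd\pi+O(t^3).
\]
Such matrices $H$ span $\R^{q\times p}$, so $yx^\top=0$ holds $\pi$-a.e. As $\pi\ne0$, this forces $0\in\X$ or $0\in\Y$. \qed

\subsection{Proof of Theorem~\ref{thm:collapse}: Collapse}

Choose orthonormal coordinates in which $M=\sum_{i\le q}\sigma_iE_{ii}$, where $E_{ij}$ are the matrix units. Put $\nu=r\pi/\|C(\pi)\|_F$. For $i\le q$ put $w_i=\sigma_i/r$ and $z_i=x_iy_i$, where in this proof $x_i,y_i$ denote coordinates. Then $\sum w_i^2=1$ and $\int z_i\dd\nu=\sigma_i$. Condition \eqref{eq:stable} reads $\int\ip{Hx}{y}^2\dd\nu\le\tau\|H\|_F^2$ for $H\perp M$.

\smallskip
\emph{Step 1: Test directions.}
Summing over an orthonormal basis of the diagonal matrices orthogonal to $M$ gives
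\begin{equation}\label{eq:t1}
\int\big(|z|^2-\ip{w}{z}^2\big)\dd\nu\le(q-1)\tau .
\end{equation}
Set $\kappa_{ij}=1-(w_i-w_j)^2\in[0,1]$. For $i<j\le q$, average the inequalities for $H=(E_{ij}\pm E_{ji})/\sqrt2$ with weights $(1\pm\kappa_{ij})/2$:
\begin{equation}\label{eq:t2}
\int\Big(\tfrac12y_i^2x_j^2+\tfrac12y_j^2x_i^2+\kappa_{ij}z_iz_j\Big)\dd\nu\le\tau .
\end{equation}
For $i\le q<j\le p$, the direction $H=E_{ij}$ gives
\begin{equation}\label{eq:t3}
\int\tfrac12y_i^2x_j^2\dd\nu\le\tfrac12\tau .
\end{equation}
Add \eqref{eq:t1} and all instances of \eqref{eq:t2} and \eqref{eq:t3}. Since $\kappa_{ii}=1$ and $q-1+\frac12q(q-1)+\frac12q(p-q)=K_{p,q}$, we obtain
\begin{equation}\label{eq:Q}
\int Q\dd\nu\le K_{p,q}\tau,\qquad Q\triangleq\tfrac12|x|^2|y|^2+\tfrac12\sum_{i,j\le q}\kappa_{ij}z_iz_j-\ip{w}{z}^2 .
\end{equation}

\emph{Step 2: A pointwise bound.}
Let $U=\sum(1-w_i^2)z_i$ and $U'=\sum w_i^2z_i$. The identity
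\[
\kappa_{ij}-2w_iw_j=(1-w_i^2)(1-w_j^2)-w_i^2w_j^2
\]
shows that $2Q=|x|^2|y|^2+U^2-U'^2$. Moreover $|U|+|U'|\le\sum|z_i|\le|x||y|$, so $U'^2\le(|x||y|-|U|)^2$. Hence
\begin{equation}\label{eq:point}
Q\ge|x||y|\,|U|\ge U^2 .
\end{equation}

\emph{Step 3: Conclusion.}
We have $\int U\dd\nu=\sum\sigma_i-\sum w_i^2\sigma_i\ge\Delta(M)$. So \eqref{eq:Q} and the first inequality in \eqref{eq:point} give \eqref{eq:collapse}. The second inequality and Cauchy--Schwarz give $\Delta(M)^2\le m(\nu)K_{p,q}\tau$. This is the remaining claim, because $M=m(\nu)\,C(\pi)/m(\pi)$. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

A measure with the required moments exists by Carath\'eodory's theorem. At $M=\sigma I$ we have $c_{ii}+c_{jj}-2c_{ij}=\sigma|x_i-x_j|^2>0$. So Lemma~\ref{lem:diag} applies to all $M$ near $\sigma I$, and \eqref{eq:value} gives
\[
\min J(M,\cdot)=\tau\Big(1-\int e^{\ip{Mx}{x}/\tau}\dd\alpha\Big).
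\]
Write $M=sI+H$ with $\operatorname{tr}H=0$. The constraint $\|M\|_F\le r$ implies $s\le\sigma-\|H\|_F^2/(2d\sigma)$. The moments of the uniform measure give $\int\ip{Hx}{x}\dd\alpha=0$ and
\[
\int\ip{Hx}{x}^2\dd\alpha=\frac{2\,\|\frac12(H+H^\top)\|_F^2}{d(d+2)}\le\frac{2\|H\|_F^2}{d(d+2)}.
\]
Therefore
\[
\log\int e^{\ip{Mx}{x}/\tau}\dd\alpha\le\frac\sigma\tau-\frac{\|H\|_F^2}{d\tau}\Big(\frac1{2\sigma}-\frac1{(d+2)\tau}\Big)+O(\|H\|_F^3).
\]
The bracket is positive, and the left side equals $\sigma/\tau$ at $M=\sigma I$. So $\sigma I$ and its optimal plan form a local minimizer. Finally, $\Delta(\sigma I)=(d-1)\sigma$. \qed

\section{Appendix for Section~\ref{sec:bcd}}

\subsection{Proof of Theorem~\ref{thm:bcd}}

\emph{Step 1: The reduced objective.}
Let $\Omega(\pi)$ be the sum of the three penalty terms. It is analytic on the matrices with positive entries. Its Hessian is the positive definite form
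\[
\xi\mapsto\lambda\sum_i\frac{(\sum_j\xi_{ij})^2}{P_i}+\lambda\sum_j\frac{(\sum_i\xi_{ij})^2}{P^j}+\eps\sum_{i,j}\frac{\xi_{ij}^2}{\pi_{ij}}\ \le\ \tau\sum_{i,j}\frac{\xi_{ij}^2}{\pi_{ij}},
\]
where the inequality is Cauchy--Schwarz. The minimizer $\pi(M)$ solves $\nabla\Omega(\pi)=(c_{ij})$, so it is analytic in $M$ by the implicit function theorem. Let $W(M)=-\min J(M,\cdot)$. Then $\nabla W(M)=C(\pi(M))$. Inverting the Hessian bound gives
\begin{equation}\label{eq:hess}
\nabla^2W(M)[H,H]\ge\frac1\tau\int\ip{Hx}{y}^2\dd\pi(M).
\end{equation}
The right side is positive for $H\neq0$, since the supports span. So $W$ is strictly convex, and $\nabla W$ vanishes at no more than one point, the minimizer of $W$. Remove this point from $\partial\F_r$ if it lies there, and call the resulting connected manifold $\mathcal S$. The algorithm iterates the analytic map $\Phi=r\nabla W/\|\nabla W\|_F$ on $\mathcal S$.

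\smallskip
\emph{Step 2: Convergence.}
Let $\operatorname{grad}W(M)$ be the component of $\nabla W(M)$ orthogonal to $M$. Its norm is at most $\|\nabla W(M)\|_F\|\Phi(M)-M\|_F/r$. By convexity,
\begin{equation}\label{eq:ascent}
W(\Phi(M))-W(M)\ge\frac{\|\nabla W(M)\|_F}{2r}\|\Phi(M)-M\|_F^2\ge\frac12\|\operatorname{grad}W(M)\|_F\,\|\Phi(M)-M\|_F .
\end{equation}
Thus the orbit of $M_0\in\mathcal S$ stays in the compact subset $\partial\F_r\cap\{W\ge W(M_0)\}$ of $\mathcal S$. Let $M_\infty$ be a limit point and $e_n=W(M_\infty)-W(M_n)\downarrow0$. If some $e_n$ vanishes, the orbit is eventually constant. Otherwise we use the \L ojasiewicz inequality for analytic functions: there are $c>0$ and $\mu\in(0,1)$ with $\|\operatorname{grad}W\|_F\ge c|W-W(M_\infty)|^\mu$ near $M_\infty$. With \eqref{eq:ascent} and concavity of $e\mapsto e^{1-\mu}$, it gives
\[
e_n^{1-\mu}-e_{n+1}^{1-\mu}\ge\tfrac12c(1-\mu)\|M_{n+1}-M_n\|_F
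\]
while $M_n$ is in that neighbourhood. Summing from a time when $M_n$ is close enough to $M_\infty$ shows that the orbit stays there and has finite length. So $M_n\to M_\infty$, which is a fixed point of $\Phi$, and $\pi^n\to\pi(M_\infty)$.

\smallskip
\emph{Step 3: Stability of the limit.}
At a fixed point $M$, the differential $D\Phi$ is the compression of $r\nabla^2W/\|\nabla W\|_F$ to $M^\perp$. It is symmetric and positive definite. Fixed points exist by Step 2, so the analytic Jacobian determinant of $\Phi$ is not identically zero on $\mathcal S$. It is therefore nonzero almost everywhere, and preimages of null sets under $\Phi$ are null.

If \eqref{eq:stable} fails at a fixed point, then $D\Phi$ has an eigenvalue larger than $1$ there, by \eqref{eq:hess}. The center-stable manifold theorem \cite[Theorem~III.7]{shub} then provides a neighbourhood of that point in which the points whose forward orbit never leaves lie in a submanifold of positive codimension. Countably many such neighbourhoods cover all these fixed points. An orbit converging to one of them eventually meets one of the countably many submanifolds. Its starting point therefore lies in a fixed null set. \qed

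\section{Appendix for Section~\ref{sec:planted}}

\paragraph{Notation.}
Constants may depend on $d$, on the density, on the law of $(A,B)$ and on $\delta$. They never depend on $k,\eta,r,\lambda,\eps$. We fix a deterministic $\Lambda=\log k+O(1)$ such that all $a_i,b_j\ge e^{-\Lambda}$. Write $\log(b_i/a_i)=\ell_i+\ell_0$, where $\ell_i=\log(B_i/A_i)$ and $\ell_0$ comes from normalization. Both terms are $O(1)$. The law of $y_i$ has a density with the same upper and lower bounds as that of $x_i$. For a unit vector $v$, let $\Pi_v$ be the orthogonal projection onto $v^\perp$.

\subsection{The reweightings of a stable pair}

Given a stable pair, set
\[
N=\frac{M}{\lambda+\eps},\qquad\theta=\frac{\lambda}{\lambda+\eps},\qquad T=\sigma_1(N),\qquad L=2K_{d,d},
\]
and let $u,v$ be top left and right singular vectors of $N$. Since $\tau\le2(\lambda+\eps)$, Theorem~\ref{thm:collapse} gives
\begin{equation}\label{eq:N}
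\|N-Tuv^\top\|_{\mathrm{op}}\le L .
\end{equation}

\begin{lemma}\label{lem:pot}
There are convex functions $f,g:\R^d\to\R$ with $f(x_i)=f_i$ and $g(y_j)=g_j$ such that:
\begin{enumerate}[label=(\alph*)]
\item $|f(x)-f(x')|\le T|\ip{v}{x-x'}|+L|\Pi_v(x-x')|$;
\item $\theta f_i+g_j\ge\ip{Nx_i}{y_j}-\Lambda$;
\item $f((1+t)x_i)\ge\big(1+t(1+\theta)\big)f_i-\Lambda$ for $t\in[0,1]$;
\item $|f(0)|\le3(T+\Lambda)$.
\end{enumerate}
The same holds with the roles of the source and the target exchanged.
\end{lemma}

\begin{proof}
If $\eps>0$, define
\[
f(x)=(1-\theta)\log\sum_jb_j\exp\frac{\ip{Nx}{y_j}-\theta g_j}{1-\theta}.
\]
If $\eps=0$, define $f(x)=\max_j(\ip{Nx}{y_j}-g_j)$. Define $g$ symmetrically. By \eqref{eq:kkt}, $f(x_i)=f_i$. Also $|f(x)-f(x')|\le|N(x-x')|$, so $f$ is $T$-Lipschitz, and (a) follows from \eqref{eq:N}. Since $\pi_{ij}\le P^j$, we have $\log(\pi_{ij}/(a_ib_j))\le g_j+\Lambda$, and (b) follows from \eqref{eq:kkt}.

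Fix $i$ and put $\omega_j=\pi_{ij}/P_i$. For $\omega_j>0$,
\[
\log\frac{\pi_{ij}}{a_ib_j}=f_i+\log\frac{\omega_j}{b_j},\qquad g_j\ge\log\frac{\pi_{ij}}{b_j}\ge f_i-\Lambda+\log\frac{\omega_j}{b_j}.
\]
Average the equalities in \eqref{eq:kkt} with weights $\omega_j$ and use $\sum_j\omega_j\log(\omega_j/b_j)\ge0$. This gives
\begin{equation}\label{eq:euler}
\sum_j\omega_j\ip{Nx_i}{y_j}\ge(1+\theta)f_i-\Lambda .
\end{equation}
The vector $N^\top\sum_j\omega_jy_j$ is a subgradient of $f$ at $x_i$, so (c) follows. The left side of \eqref{eq:euler} is at most $T$. Hence $f_i\le T+\Lambda$, and likewise $g_j\le T+\Lambda$. The symmetric form of (b) then gives $f_i\ge-2(T+\Lambda)$, and (d) follows.
\end{proof}

The next lemma will show that, for large $T$, the function $g$ really has slope of order $T$ in the direction $u$.

\begin{lemma}\label{lem:slope}
For every $h\in(0,1)$ there is $\kappa>0$ with the following property. Let $\theta\in[0,1]$, and let $F,G:\R\to\R$ be convex and $1$-Lipschitz with $|F(0)|,|G(0)|\le6$. Suppose that for all $s,s'\in[-1,1]$ and $t\in[0,1]$,
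\begin{equation}\label{eq:hyp}
\theta F(s)+G(s')\ge ss'-\kappa,\qquad F((1+t)s)\ge\big(1+t(1+\theta)\big)F(s)-\kappa,\qquad G(0)\le\kappa .
\end{equation}
Then $G(h)\ge G(0)+\kappa$ and $G(-h)\ge G(0)+\kappa$.
\end{lemma}

\begin{proof}
Otherwise take counterexamples with $\kappa\to0$. By Arzel\`a--Ascoli, a subsequence converges to a triple $(\theta,F,G)$ that satisfies \eqref{eq:hyp} with $\kappa=0$. After reflecting both functions if necessary, $G(h)\le G(0)\le0$.

Letting $t\to0$ in the second inequality gives $sF'(s)\ge(1+\theta)F(s)$ for a.e.\ $s\in(0,1)$. So $F(s)/s^{1+\theta}$ is nondecreasing on $(0,1]$. Taking $s=t=1$ gives $(1+\theta)F(1)\le F(2)-F(1)\le1$. Hence $F(s)\le s^{1+\theta}$ on $(0,1]$. The first inequality now gives $G(h)\ge hs-\theta s^{1+\theta}$. This is positive for small $s>0$, both when $\theta=0$ and when $\theta>0$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}, part 1}

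We use two standard facts.
\begin{itemize}[leftmargin=*]
\item \emph{Bronshtein's theorem} \cite{bron}. For $\zeta\in(0,1]$, the convex $1$-Lipschitz functions on $[-1,1]$ that are bounded by a fixed constant can be covered by $\exp(O(\zeta^{-1/2}))$ sup-norm balls of radius $\zeta$. Consequently, every subclass contains a $\zeta$-net of size $\exp(O(\zeta^{-1/2}))$.
\item \emph{Hoeffding's inequality with a union bound.} Take a deterministic family of $e^{o(k)}$ functions of $(x,y,\ell)$ with values in $[0,1]$. Then w.h.p.\ each has empirical mean over the $k$ types at most its expectation plus $\delta$.
\end{itemize}
By \eqref{eq:score}, it suffices to show that w.h.p.\ every stable pair has
\[
\Sigma\triangleq\frac1k\sum_{i=1}^k\exp\big(-|f(x_i)-g(y_i)-\ell_0-\ell_i|\big)\le\bar s+7\delta .
\]
Put $T_k=k/\sqrt\eta$. Since $\eta\le1$ and $k^2\eta\to\infty$,
\begin{equation}\label{eq:Tk}
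T_k\ge k,\qquad\sqrt{T_k}=o(k),\qquad T_k\eta\to\infty .
\end{equation}
We treat the stable pairs with $T\le T_k$ and with $T>T_k$ separately. None of the events below depends on the pair or on the hyperparameters.

\smallskip
\emph{Step 1: If $T\le T_k$, there are too few reweightings.}
Partition $\Sph$ into $O(1)$ Borel cells of diameter at most $\delta/L$, and choose a point $z$ in each. Let $\phi_z(s)=f(sv+\Pi_vz)$. By Lemma~\ref{lem:pot}(a),
\[
|f(x)-\phi_z(\ip vx)|\le\delta\qquad\text{for $x$ in the cell of $z$}.
\]
By (a) and (d), for large $k$ the function $\phi_z/T_k$ is convex, $1$-Lipschitz and bounded by $9$ on $[-1,1]$. In the expression $\phi_z(\ip vx)$, replace $v$ by a point of a fixed $(\delta/T_k)$-net of the sphere. Then replace each $\phi_z/T_k$ by an element of a fixed Bronshtein $(\delta/T_k)$-net. This approximates $f$ within $3\delta$ on $\Sph$. Do the same for $g+\ell_0$.

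Thus $f(x)-g(y)-\ell_0$ is uniformly within $6\delta$ of a function $\Psi(x,y)$ from a deterministic family of size $\exp(O(\sqrt{T_k}))=e^{o(k)}$. For fixed $\Psi$, the independence of $\ell_i$ and $(x_i,y_i)$ gives $\mathbb{E}\exp(-|\Psi(x_i,y_i)-\ell_i|)\le\bar s$. The map $t\mapsto e^{-|t|}$ is $1$-Lipschitz. So by Hoeffding, w.h.p.\ all stable pairs with $T\le T_k$ have $\Sigma\le\bar s+7\delta$.

\smallskip
\emph{Step 2: If $T>T_k$, the reweighting is steep.}
Since $y_i$ has a bounded density, we can fix $h\in(0,1/2)$ such that
\begin{equation}\label{eq:h}
\mathbb{P}\big(|\ip{u}{y_i}|\notin[h,1-h]\big)\le\delta\qquad\text{for every fixed unit vector }u .
\end{equation}
Let $\kappa$ be given by Lemma~\ref{lem:slope}. For a stable pair with $T>T_k$, put $F(s)=f(sv)/T$ and $G(s)=g(su)/T$. By Lemma~\ref{lem:pot}(a), these functions are convex and $1$-Lipschitz, and
\begin{equation}\label{eq:ridge}
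|f(x)-TF(\ip vx)|\le L|x|,\qquad|g(y)-TG(\ip uy)|\le L|y| .
\end{equation}
By (d), $|F(0)|,|G(0)|\le6$ for large $k$.

The densities are bounded below. So for some $\xi_k\to0$, w.h.p.\ both $\{x_i\}$ and $\{y_j\}$ are $\xi_k$-dense in $\Sph$. Their projections on every direction are then $\xi_k$-dense in $[-1,1]$. Divide (b) and (c) by $T$ and use \eqref{eq:N} and \eqref{eq:ridge}. This yields the first two inequalities of \eqref{eq:hyp} with error $O(\xi_k+(L+\Lambda)/T_k)=o(1)$. The version of (c) for $g$, with $t=1$ and $|\ip{u}{y_j}|\le\xi_k$, yields $G(0)\ge(2+\theta)G(0)-o(1)$, and so $G(0)\le o(1)$. For large $k$, Lemma~\ref{lem:slope} therefore gives $G(\pm h)\ge G(0)+\kappa$.

\smallskip
\emph{Step 3: If $T>T_k$, the noise separates the marginals.}
Consider the class of all quadruples $(u,v,F,G)$, where $u,v$ are unit vectors and $F,G$ are convex $1$-Lipschitz functions on $[-1,1]$ with $|F(0)|,|G(0)|\le6$ and $G(\pm h)\ge G(0)+\kappa$. This class contains a deterministic subset of size $\exp(O(\sqrt{T_k}))=e^{o(k)}$ that approximates every member within $1/T_k$ in all four coordinates.

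If the $i$th term of $\Sigma$ exceeds $\delta$, then $|f(x_i)-g(y_i)|=O(1)$. By \eqref{eq:ridge}, the approximating quadruple then satisfies
\begin{equation}\label{eq:event}
|F(\ip{v}{x_i})-G(\ip{u}{y_i})|\le C/T_k
\end{equation}
for a constant $C$.

We bound the probability of \eqref{eq:event} for a fixed quadruple of the class. By convexity, $G$ has slope at least $\kappa$ on $[h,1]$ and at most $-\kappa$ on $[-1,-h]$. Given $x_i$, and outside the event in \eqref{eq:h}, inequality \eqref{eq:event} therefore confines $\ip{u}{y_i}$ to two subintervals of $[-1+h,1-h]$ of length $O(1/T_k)$.

The conditional density of $\ip{u}{y_i}$ on $[-1+h,1-h]$ is $O(1/\eta)$. To see this, write $y=su+\sqrt{1-s^2}\,\omega$ with $\omega\in\mathbb{S}^{d-2}$. The area element is $(1-s^2)^{(d-3)/2}\dd s\dd\omega$. For $|s|\le1-h$, a slice of the noise cap has $\omega$-measure $O(\eta^{d-2})$, while the cap has area of order $\eta^{d-1}$.

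So \eqref{eq:event} has probability at most $\delta+O(1/(T_k\eta))$, which is at most $2\delta$ for large $k$ by \eqref{eq:Tk}. By Hoeffding, w.h.p.\ it holds for at most $3\delta k$ indices, for every quadruple in the subset. Hence w.h.p.\ all stable pairs with $T>T_k$ have $\Sigma\le4\delta$. \qed

\subsection{Proof of Theorem~\ref{thm:threshold}, part 2}

\emph{Step 1: A local minimizer near $Z=y_1x_1^\top$.}
Let $\mu(M)=\max_{i,j}\ip{Mx_i}{y_j}$. Nonnegativity of the divergences and comparison with a Dirac plan give
\[
-\mu(M)\le V(M)\le-\mu(M)+2\lambda\Lambda .
\]
Almost surely no other $y_jx_i^\top$ equals $Z$. So $\mu(M)=\ip MZ_F$ on a closed neighbourhood of $Z$ in $\F_1$, where it is maximized only at $Z$. As $\lambda\to0$, minimizers $M_\lambda$ of the continuous function $V$ on this neighbourhood converge to $Z$. By \eqref{eq:value}, for small $\lambda$ the matrix $M_\lambda$ and any optimal plan $\pi$ for it form a local minimizer of $J$. We take $\lambda$ so small that also $\|M_\lambda-Z\|_F\le\eta^2$ and $\lambda\Lambda\le\eta^2$.

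\smallskip
\emph{Step 2: Mass moves only between close projections.}
Put $s_i=\ip{x_1}{x_i}$ and $s_j'=\ip{y_1}{y_j}$, so that $|s_i-s_i'|\le2\eta$ and $|c_{ij}-s_is_j'|\le\eta^2$. Let $\phi_i=\lambda f_i-s_i^2/2$ and $\psi_j=\lambda g_j-(s_j')^2/2$. By \eqref{eq:kkt},
\begin{equation}\label{eq:phipsi}
\phi_j+\psi_j\ge-3\eta^2\ \text{ for all }j,\qquad\phi_i+\psi_j\le\eta^2-\tfrac12(s_i-s_j')^2\ \text{ if }\pi_{ij}>0 .
\end{equation}
Draw an arrow $i\to j$ when $\pi_{ij}>0$. Along an arrow, $\psi_j\le-\phi_i+\eta^2$ and $\phi_j\ge\phi_i-4\eta^2$.

Fix $i$, and let $I$ be the nonempty set of indices reachable from $i$ in one or more steps. Each is reachable in at most $k$ steps, so $\phi_j-\psi_j\ge2\phi_i-8k\eta^2$ for $j\in I$. All mass sent from $I$ arrives in $I$. Hence some $j\in I$ has $P_j\le P^j$, and so $f_j-g_j\le\Lambda$. For this $j$ we get $\phi_j-\psi_j\le\lambda\Lambda+2\eta$. Therefore $2\phi_i\le2\eta+(8k+1)\eta^2$.

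Since $k\eta\to0$, for large $k$ all $\phi_i\le2\eta$. By symmetry all $\psi_j\le2\eta$. The first inequality in \eqref{eq:phipsi} then gives $\phi_i,\psi_j\ge-3\eta$. By the second, $\pi_{ij}>0$ implies $|s_i-s_j'|\le4\sqrt\eta$, and so $|s_i-s_j|\le6\sqrt\eta$.

\smallskip
\emph{Step 3: Most projections are isolated.}
Call $i$ isolated if $|s_i-s_j|>6\sqrt\eta$ for all $j\ne i$. Row and column $i$ of $\pi$ then vanish off the diagonal, so the $i$th term of the score is $1$. Fix $h\in(0,1)$. Given $x_1$, the variables $s_2,\dots,s_k$ are independent, with density at most some $C_h$ on $[-1+h/2,1-h/2]$. For large $k$, an index $i\ge2$ thus fails to be isolated with probability at most
\[
\mathbb{P}(|s_i|>1-h)+12C_hk\sqrt\eta .
\]
Letting $k\to\infty$ and then $h\to0$ shows that the expected fraction of such indices tends to $0$. Markov's inequality concludes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:op}}

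Let $(M,\pi)$ be a global minimizer. Define linear isometries from $\R^d$ to $\R^{2d}$ by $\bar Mx=(Mx,(I-M^\top M)^{1/2}x)$ and $\bar Ox=(Ox,0)$. Then
\[
D_{ij}\triangleq1-c_{ij}=\tfrac12|\bar Mx_i-(y_j,0)|^2\ge\tfrac12|Mx_i-y_j|^2 .
\]

\emph{Step 1: There are many short pairs.}
By \eqref{eq:scale}, $M$ and $\gamma=\pi/m(\pi)$ minimize $J$ among pairs whose plan has mass one. Comparison with $O$ and the plan $\operatorname{diag}(a)$ gives a constant $C_0$ with
\[
\sum_{i,j}\gamma_{ij}D_{ij}+\eta^2\KL{\gamma_1}{\alpha}+\eta^2\KL{\gamma_2}{\beta}\le C_0\eta^2 .
\]
Call $(i,j)$ \emph{short} if $D_{ij}\le2C_0\eta^2$. Short pairs carry at least half of the mass of $\gamma$. Probability measures satisfy $\mu(S)\log(1/\nu(S))\le\KL{\mu}{\nu}+\log2$, and all weights $a_i,b_j$ are $O(1/k)$. So there is a constant $c>0$ such that every index set with $|S|\le3ck$ has $\gamma_1(S)+\gamma_2(S)<1/2$.

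Take a maximal family of short pairs, no two of which share an index. Diagonal pairs are allowed. Its index set meets every short pair, so it has more than $3ck$ elements.

\smallskip
\emph{Step 2: Many short pairs are diagonal.}
Let $n=\lceil ck\rceil$ and $\xi=k^2\eta^{d-1}\to0$. The operator-norm ball has an $\eta$-net of size at most $(3/\eta)^{d^2}\le(3k^2/\xi)^{d^2}$. Fix $M'$ in this net and $n$ disjoint off-diagonal pairs $(i,j)$. The events $|M'x_i-y_j|\le(2\sqrt{C_0}+1)\eta$ are independent, and each has probability $O(\eta^{d-1})$. There are at most $k^{2n}$ choices of pairs. So the probability that some $M$ in the ball has $n$ disjoint off-diagonal short pairs is at most
\[
(3k^2/\xi)^{d^2}(C\xi)^n\longrightarrow0 .
\]
Hence w.h.p.\ the family of Step 1 contains more than $ck$ diagonal pairs. For these, $|(\bar M-\bar O)x_i|=O(\eta)$.

\smallskip
\emph{Step 3: The plan is diagonal.}
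Choose $c'>0$ so that every slab $\{x:|\ip wx|\le c'\}$ with $|w|=1$ has probability at most $c/2$. Slabs form a Vapnik--Chervonenkis class, so w.h.p.\ none of them contains $ck$ of the $x_i$. Let $w$ be a top right singular vector of $\bar M-\bar O$. Then $|(\bar M-\bar O)x_i|\ge\|\bar M-\bar O\|_{\mathrm{op}}|\ip{w}{x_i}|$, and Step 2 gives $\|\bar M-\bar O\|_{\mathrm{op}}=O(\eta)$. Thus, for a constant $C_1$ and all $i,j$,
\[
\big|\sqrt{2D_{ij}}-|x_i-x_j|\big|\le C_1\eta .
\]
For any constant $C_2>C_1$, the probability that $|x_i-x_j|\le C_2\eta$ for some $i\ne j$ is $O(\xi)$. So w.h.p., for all $i\ne j$,
\[
c_{ii}+c_{jj}-2c_{ij}=2D_{ij}-D_{ii}-D_{jj}\ge\big((C_2-C_1)^2-C_1^2\big)\lambda .
\]
The numbers $\log(a_ib_j/(b_ia_j))$ are bounded. For $C_2$ large, Lemma~\ref{lem:diag} shows that $\pi$ is diagonal. \qed

\end{document}
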